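\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uo}{\mathcal{U}_{\rm opt}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Necessity of the Finite Codimensionality Condition\\
for Approximately Controllable Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strongly convex LQ problems with a fixed endpoint for wave equations with a bounded potential. The control is internal and takes values in a closed interval containing $0$. Assuming that the unconstrained equation is approximately controllable, we prove that the finite codimensionality condition is not only sufficient but also necessary for Pontryagin's maximum principle, with multipliers in the dual of the energy space: when the condition fails, a generic optimal control violates the principle. For bounded intervals the condition always fails. For nonnegative controls acting on the whole sphere $S^N$, $N\ge2$, it holds exactly for $T>\pi$ if $N\equiv3\pmod 4$, exactly for $T>2\pi$ if $N$ is even, and never if $N\equiv1\pmod 4$. In every dimension $N\ge2$, we also construct Euclidean examples satisfying the geometric optics condition in which it fails for nonnegative controls at all times.
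\end{abstract}

\section{Introduction}

Pontryagin's maximum principle is the basic necessary condition of optimal control theory. For infinite-dimensional systems with a prescribed endpoint, it is known under an additional hypothesis, the finite codimensionality condition. In this Note, we show that for a class of LQ problems for approximately controllable wave equations, this hypothesis cannot be weakened.

Let $\Omega$ be the interior of a compact connected smooth Riemannian manifold of dimension $N\ge1$, with a smooth and possibly empty boundary $\Gamma$. This includes smooth bounded domains of $\R^N$. Let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. Put $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$, $\Box=\partial_t^2-\Delta$ and $Y=H^1_0(\Omega)\times L^2(\Omega)$. Function spaces are real unless the context requires otherwise, and all wave equations in $Q$ carry the homogeneous Dirichlet condition. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q_\omega)$. Given $a\in L^\infty(Q)$ and $(y_0,y_1)\in Y$, consider the system
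\begin{equation}\label{state}
\Box y+a(x,t)y=\chi_\omega u\quad\mbox{in }Q,\qquad (y(0),y_t(0))=(y_0,y_1),
\end{equation}
with the cost
$$
J(u)=\frac12\int_Q\big[\alpha y^2+\chi_\omega\beta u^2\big]\,dxdt,
\qquad \alpha,\beta\in L^\infty(Q),\quad\alpha\ge0,\quad\beta\ge\beta_0>0 .
$$
Fix a closed interval $I\subset\R$ with $0\in I$ and $I\ne\{0\}$. The set of controls is
$$
\U=\big\{u\in L^2(Q_\omega)\ \big|\ u(x,t)\in I\mbox{ a.e.}\big\}.
$$
For each target $z\in Y$ that can be reached by a control in $\U$, exactly one control minimizes $J$ over $\U$ subject to $(y(T),y_t(T))=z$. Denote by $\Uo$ the set of all these optimal controls as $z$ varies, with the topology of $L^2(Q_\omega)$. We identify $Y^*$ with $L^2(\Omega)\times H^{-1}(\Omega)$ through
$\langle(\psi_1,\psi_2),(z_0,z_1)\rangle=\int_\Omega\psi_1z_1\,dx-\langle\psi_2,z_0\rangle_{H^{-1},H^1_0}$.

The following two notions are standard (\cite{LY,LLZ1}).

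\begin{definition}
A set $M\subset Y$ is finite codimensional if, for some $\bar z\in\overline{\rm co}\,M$, the closed span $Y_0$ of $M-\bar z$ has finite codimension and $\overline{\rm co}\,(M-\bar z)$ has nonempty interior in $Y_0$.
\end{definition}

\begin{definition}\label{pmp}
A control $\bar u\in\Uo$, with state $\bar y$, satisfies the maximum principle if there is a nonzero pair $(\lambda,\phi)\in[0,\infty)\times Y^*$ such that the solution of
$\Box\psi+a\psi=-\lambda\alpha\bar y$, $(\psi(T),\psi_t(T))=\phi$, satisfies
$$
\psi\bar u-\frac\lambda2\beta\bar u^2=\max_{v\in I}\Big(\psi v-\frac\lambda2\beta v^2\Big)\quad\mbox{a.e. in }Q_\omega .
$$
\end{definition}

That the maximum principle may fail in infinite dimensions has been known since Egorov's example (\cite{Eg}; see also \cite{Fa2,LY}). It was recovered under finite codimensionality by Fattorini and by Li, Yao and Yong (see \cite{Fa,LY}). Liu, L\"u and Zhang \cite{LLZ1,LLZ2} reduced this condition to an estimate for the adjoint equation, for bounded control sets whose closed convex hull has an interior point. They verified it for \eqref{state} with $I=\R$ under the geometric optics condition of \cite{BLR}. The method was extended to general optimization problems in \cite{LLZZ}. In the converse direction, \cite[Proposition 2.1]{LLZ2} shows that, for closed subspaces of a Hilbert space, the condition is necessary for the weak convergence lemma on which the usual proof rests. This leaves open whether it is necessary for the principle itself.

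For $I\ne\R$ the set $\U$ has empty interior. The case $I=[0,\infty)$ was studied by Pighin and Zuazua \cite{PZ}, who proved controllability in large time between steady states and between sufficiently smooth trajectories. Convex duality for reachability under conic constraints is developed in \cite{PTZ}. We are not aware of earlier results on the necessity of finite codimensionality under such constraints, or on the sharp times obtained below.

Our main result is stated in Section 2 and applied to three examples in Section 3. The proofs are given in Sections 4 and 5.

\section{Main result}

Let $L:L^2(Q_\omega)\to Y$ map $u$ to the final state of \eqref{state} with $(y_0,y_1)=(0,0)$, and set
$$
M=\big\{Lu\ \big|\ u\in\U,\ \|u\|\le1\big\}.
$$
This is a bounded closed convex set. For $I=\R$ it is the set $M_1$ of \cite{LLZ1}. For $\phi\in Y^*$, let $\psi_\phi$ solve
\begin{equation}\label{adj}
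\Box\psi_\phi+a\psi_\phi=0\quad\mbox{in }Q,\qquad(\psi_\phi(T),\partial_t\psi_\phi(T))=\phi .
\end{equation}
Then $\langle\phi,Lu\rangle=(\psi_\phi,u)$, so the support function of $M$ is
$$
h(\phi)=\sup\big\{(\psi_\phi,u)\ \big|\ u\in\U,\ \|u\|\le1\big\}.
$$
In particular, $h(\phi)=\|(\psi_\phi)_+\|$ when $I=[0,\infty)$. Our assumption is that \eqref{state}, without constraints, is approximately controllable at time $T$:
\begin{equation}\label{uc}
\psi_\phi=0\mbox{ in }Q_\omega\quad\Longrightarrow\quad\phi=0 .
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{uc}. Then $\Uo$ is a nonempty Baire space, and the following assertions are equivalent:

{\bf (1)} $M$ is finite codimensional in $Y$;

{\bf (2)} There are a constant $C$ and a compact operator $G$ from $Y^*$ into a Banach space such that
$$
|\phi|_{Y^*}\le C\big[h(\phi)+|G\phi|\big],\qquad\forall\,\phi\in Y^*;
$$

{\bf (3)} Every $\bar u\in\Uo$ satisfies the maximum principle;

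{\bf (4)} The controls satisfying the maximum principle form a nonmeagre subset of $\Uo$.
\end{theorem}

Thus either all optimal controls satisfy the maximum principle, or a generic one violates it. The implications (1)$\Leftrightarrow$(2)$\Rightarrow$(3) are essentially known (\cite{BLM,LY,LLZ2,LLZZ}), and we include short proofs. The new implication is (4)$\Rightarrow$(1).

If \eqref{uc} fails, every optimal control satisfies the principle trivially, with $\lambda=0$ and $\psi=0$ in $Q_\omega$. Hence the theorem characterizes the validity of (3) in all cases. For time-dependent potentials, \eqref{uc} does not follow from the geometric optics condition (\cite{LiLZ}).

When $I=\R$, necessity is a closed range argument. Under constraints, it is false for general evolution equations. For instance, consider $y_t+y_x=u$ on the circle, with state space $L^2$, $y(0)=0$, $u\ge0$ and $J(u)=\frac12\int u^2$. The unconstrained system is exactly controllable. The set $M$ consists of nonnegative functions and is not finite codimensional. Yet the optimal control for a target $z\ge0$ is $z(x+T-t)/T$, which is itself an adjoint state, so the maximum principle always holds. Our proof uses the fact that the characteristic directions of $\Box$ span space-time.

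\section{Three examples}

In this section $a\in L^\infty(Q)$ is arbitrary. The simplest case is that of two-sided bounds.

\begin{proposition}\label{bounded}
If $I$ is bounded, then $M$ is not finite codimensional, for any $\Omega$, $\omega$ and $T$. Hence, under \eqref{uc}, a generic optimal control violates the maximum principle.
\end{proposition}

For nonnegative controls both alternatives occur. On spheres and hemispheres the threshold can be computed, and it depends on the dimension modulo four.

\begin{proposition}\label{sphere}
Let $I=[0,\infty)$ and $\omega=\Omega$, where $\Omega$ is the unit sphere $S^N$ with $N\ge2$, or the hemisphere $S^N_+$ with $N\ge1$. Define $T_*$ by
$$
\begin{array}{c|ccc}
 & N\mbox{ even} & N\equiv1\ ({\rm mod}\ 4) & N\equiv3\ ({\rm mod}\ 4)\\ \hline
S^N & 2\pi & \infty & \pi\\
S^N_+ & 2\pi & \pi & \infty
\end{array}
$$
Then $M$ is finite codimensional if and only if $T>T_*$. Consequently, every optimal control satisfies the maximum principle when $T>T_*$, and a generic one violates it when $T\le T_*$.
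\end{proposition}

Here \eqref{uc} is obvious, and without the sign constraint $M$ is finite codimensional for every $T>0$. The proof also shows that on an even-dimensional sphere, any $\omega$ satisfying the geometric optics condition in time $\tau$ gives finite codimensionality for $T\ge\tau+2\pi$.

A finite delay also suffices for $\Omega=(0,\pi)$, with any $\omega$. Indeed, by Lemma \ref{crit} below we may take $a=0$. Then $\psi_\phi=f(t-x)-f(t+x)$, where $f$ is $2\pi$-periodic with mean zero. For $T\ge2\pi$, Jensen's inequality bounds both $(f-Af)_+$ and $(A^*f-f)_+$ in $L^2(0,2\pi)$ by $C\|(\psi_\phi)_+\|$, where $Af(s)=|\omega|^{-1}\int_\omega f(s+2x)\,dx$. Since $A$ is compact, assertion (2) follows.

One might therefore expect \cite[Proposition 3.1]{LLZ1} to hold for nonnegative controls in sufficiently large time. This is false in every dimension $N\ge2$. Write $x=(x_1,x')\in\R\times\R^{N-1}$.

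\begin{proposition}\label{stadium}
Let $I=[0,\infty)$ and $N\ge2$. Let $\Omega\subset\R^N$ be a smooth bounded domain containing a cylinder $Z=(0,\pi)\times B$, where $B$ is an open ball and $\{0,\pi\}\times B\subset\Gamma$. If, for some integer $m\ge1$,
\begin{equation}\label{gap}
\omega\cap Z\subset\big\{x\ \big|\ \sin(mx_1)\ge1/\sqrt2\big\},
\end{equation}
then $M$ is not finite codimensional for any $T>0$.

Moreover, for every $\tau>0$ there is an open set $\omega\subset\Omega$ satisfying the geometric optics condition in time $\tau$ such that, for $a=0$ and every $T\ge\tau$, a generic optimal control violates the maximum principle.
\end{proposition}

Such a domain can be convex. For $m=1$, \eqref{gap} allows $\omega$ to cover the middle half of the cylinder and all of $\Omega\setminus\overline Z$. We do not know whether nonnegative controls give finite codimensionality in large time when $\omega=\Omega$ is a Euclidean domain of dimension $N\ge2$.

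\section{Proof of the main result}

\subsection{Preliminaries}

Call a sequence $\{\phi_n\}\subset Y^*$ \emph{degenerate} if $\phi_n\wto0$, $\liminf|\phi_n|_{Y^*}>0$ and $h(\phi_n)\to0$.

Let $\psi^0_\phi$ be the solution of \eqref{adj} with $a=0$. Since $\psi_\phi-\psi^0_\phi$ has zero final data and source $-a\psi_\phi\in L^2(Q)$, the map $\phi\mapsto\psi_\phi-\psi^0_\phi$ is bounded from $Y^*$ to $H^1(Q)$. Therefore
\begin{equation}\label{compact}
\phi_n\wto0\quad\Longrightarrow\quad\psi_{\phi_n}-\psi^0_{\phi_n}\to0\mbox{ in }L^2(Q).
\end{equation}

\begin{lemma}\label{crit}
Whether or not \eqref{uc} holds, each of the assertions {\rm(1)} and {\rm(2)} is equivalent to the absence of degenerate sequences. In particular, they do not depend on $a$.
\end{lemma}

\begin{proof}
Identify $Y^*$ with $Y$ by the Riesz map. If (1) holds, then $M$ contains $z+\{z'\in Y_0\mid|z'|\le c\}$ for some $z$, some $c>0$ and some closed subspace $Y_0$ of finite codimension. With $\Pi$ the orthogonal projection onto $Y_0$, we get $h(\phi)\ge\langle\phi,z\rangle+c|\Pi\phi|$. This gives (2) with $G$ of finite rank. Clearly (2) excludes degenerate sequences.

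Suppose that there is no degenerate sequence. Take $\{z_k\}_{k\ge1}$ dense in $M$, put $\bar z=\sum2^{-k}z_k\in M$, and let $Y_0$ be the closed span of $M-\bar z$. The function $h_0(\phi)=h(\phi)-\langle\phi,\bar z\rangle$ is nonnegative and weakly lower semicontinuous, and it vanishes exactly on $Y_0^\perp$. An orthonormal sequence in $Y_0^\perp$ would be degenerate, so $\dim Y_0^\perp<\infty$. If unit vectors $\phi_n\in Y_0$ satisfied $h_0(\phi_n)\to0$, their weak cluster points would lie in $Y_0\cap Y_0^\perp$, and they would form a degenerate sequence. Hence $h_0(\phi)\ge c|\phi|$ on $Y_0$ for some $c>0$. By separation, $M-\bar z$ contains a ball of $Y_0$, which is (1).

The last statement follows from \eqref{compact}.
\end{proof}

Let $p(u)$ solve $\Box p+ap=\alpha y$ with zero final data, where $y$ solves \eqref{state}. The map $p:L^2(Q_\omega)\to H^1(Q)$ is affine and continuous, and $J'(u)=\beta u+p(u)$ in $Q_\omega$. By concavity, the maximum condition in Definition \ref{pmp} is equivalent to
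\begin{equation}\label{vi}
\big(\psi_\phi-\lambda J'(\bar u),\,v-\bar u\big)\le0,\qquad\forall\,v\in\U .
\end{equation}
For $\phi\in Y^*$, let $u(\phi)$ be the minimizer of $J(u)-\langle\phi,Lu\rangle$ over $\U$. It belongs to $\Uo$, and it is the unique solution of \eqref{vi} with $\lambda=1$. Adding two such inequalities and using $\alpha\ge0$, we get
\begin{equation}\label{mono}
\beta_0\|u(\phi)-u(\phi')\|^2\le\big(\psi_{\phi-\phi'},\,u(\phi)-u(\phi')\big).
\end{equation}
In particular, $\phi\mapsto u(\phi)$ is Lipschitz.

\begin{lemma}\label{dense}
$\Uo$ is a nonempty Baire space, and $\{u(\phi)\mid\phi\in Y^*\}$ is dense in it.
\end{lemma}

\begin{proof}
The set $\U\setminus\Uo$ is the union over $k\ge1$ of the sets
$$
\big\{u\in\U\ \big|\ Lv=Lu\mbox{ and }J(v)\le J(u)-1/k\mbox{ for some }v\in\U\big\}.
$$
These are closed, because $J$ is continuous, coercive and weakly lower semicontinuous. So $\Uo$ is a $G_\delta$ subset of a complete metric space, and hence a Baire space. It contains $u(0)$.

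Given $\bar u\in\Uo$, let $u_k$ minimize $J(u)+\frac k2|Lu-L\bar u|_Y^2$ over $\U$. The first-order condition shows that $u_k=u(\phi_k)$, where $\phi_k$ is the Riesz functional of $k(L\bar u-Lu_k)$. Also $J(u_k)\le J(\bar u)$ and $Lu_k\to L\bar u$. By uniqueness of the optimal control, $u_k\wto\bar u$. Finally,
$$
\frac{\beta_0}2\|u_k-\bar u\|^2\le J(u_k)-J(\bar u)-(J'(\bar u),u_k-\bar u)\le o(1).\qedhere
$$
\end{proof}

\subsection{Generic uniqueness of multipliers}

Put $\sigma(\phi)=\psi_\phi-p(u(\phi))$. This depends continuously on $\phi$ in $L^2(Q)$. By \eqref{vi}, $u(\phi)$ is the pointwise projection of $\sigma(\phi)/\beta$ onto $I$. For some $c>0$, the interval $I$ contains $[0,c]$ or $[-c,0]$. Accordingly, let $I_0=(0,c\beta_0)$ or $I_0=(-c\beta_0,0)$, and set
$$
E(\phi)=\big\{(x,t)\in Q_\omega\ \big|\ \sigma(\phi)(x,t)\in I_0\big\}.
$$
On $E(\phi)$ the constraint is inactive, that is, $u(\phi)$ takes values in the interior of $I$. This set is merely measurable and may be very small. The key point is that, generically, it determines solutions in $Q_\omega$.

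\begin{lemma}\label{key}
There is a residual set $\mathcal G\subset Y^*$ with the following property. If $\phi\in\mathcal G$, $\zeta\in Y^*$ and $\psi_\zeta=0$ a.e. in $E(\phi)$, then $\psi_\zeta=0$ in $Q_\omega$.
\end{lemma}

The proof perturbs $\phi$ by a small, rapidly oscillating wave whose profile takes every real value. We then pass to weak limits, in the manner of two-scale convergence \cite{Ng}.

\begin{proof}
\emph{Step 1. Oscillating solutions.}
Fix $(x_0,t_0)\in Q_\omega$. Near $x_0$, choose smooth functions $\rho_1,\dots,\rho_N$ with linearly independent unit gradients, for instance distances to suitable nearby points. Let $\rho$ be any of the $2N$ functions $\pm\rho_i$, and put
$$
\ell=t-\rho(x),\qquad V=\partial_t+\nabla\rho\cdot\nabla,\qquad X=2V+\Delta\rho .
$$
The operator $X$ is formally skew-adjoint. For smooth $\varphi$ and $H\in H^1_{\rm loc}(\R)$, we have
\begin{equation}\label{wkb}
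\Box\big(\varphi H(\ell)\big)=H'(\ell)X\varphi+H(\ell)\Box\varphi .
\end{equation}
Choose a smooth $b>0$ with $Xb=0$ near $(x_0,t_0)$. An $L^2$ function $D$ satisfies $XD=0$ if and only if $D/b$ is a.e. constant along almost every integral curve of $V$. We call these curves rays.

Let $g$ be a $1$-periodic function whose distribution over a period is standard normal. It has mean zero, so it has a periodic primitive $H\in H^1_{\rm loc}(\R)$. By \eqref{wkb}, the functions $\tilde w_n=n^{-1}bH(n\ell)$ satisfy $\Box\tilde w_n=O(1/n)$ uniformly near $(x_0,t_0)$. Multiply their Cauchy data at $t_0$ by a fixed cutoff equal to $1$ near $x_0$, and let $w_n$ solve $\Box w_n=0$ in $Q$ with these data. The data tend weakly to zero in $Y$. By the local energy estimate, $\partial_tw_n=b\,g(n\ell)+o(1)$ in $L^2(W)$, where $W\Subset Q_\omega$ is a small connected open neighborhood of $(x_0,t_0)$. We take the same $W$ for all $2N$ choices of $\rho$.

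Let $\phi_n\in Y^*$ be the final data of $\partial_tw_n$. By \eqref{compact},
\begin{equation}\label{osc}
\phi_n\wto0,\qquad\psi_{\phi_n}=b\,g(n\ell)+o(1)\quad\mbox{in }L^2(W).
\end{equation}

\emph{Step 2. The exceptional sets.}
Let $F_0=\{\phi\mid E(\phi)\cap W\mbox{ has measure zero}\}$. For $\varphi\in C_c^\infty(W)$ and $j\ge1$, let $F_{\rho,\varphi,j}$ be the set of $\phi$ for which there is a $\zeta$ with
\begin{equation}\label{witness}
|\zeta|_{Y^*}\le1,\qquad\psi_\zeta=0\mbox{ a.e. in }E(\phi),\qquad\Big|\int_W\psi_\zeta X\varphi\Big|\ge\frac1j .
\end{equation}
The function $\gamma(s)=\dist(s,\R\setminus I_0)$ is Lipschitz, and $E(\phi)=\{\gamma(\sigma(\phi))>0\}\cap Q_\omega$. Hence $F_0$ is closed. The identity $\gamma(\sigma(\phi))\psi_\zeta=0$ is preserved when $\phi$ converges strongly and $\zeta$ converges weakly, so $F_{\rho,\varphi,j}$ is closed too.

We claim that these sets have empty interior. Suppose that one of them, say $F$, has an interior point $\phi^0$. By density we may take $\phi^0\in H_0^1(\Omega)\times L^2(\Omega)$, so that $\psi_{\phi^0}\in H^1(Q)$. Take $\phi_n$ as in \eqref{osc} for the corresponding $\rho$ (any $\rho$ if $F=F_0$). Fix $\eps>0$ such that $\phi^0+\eps\phi_n\in F$ for all $n$, and write $E_n=E(\phi^0+\eps\phi_n)$. The functions $p(u(\phi^0+\eps\phi_n))$ are bounded in $H^1(Q)$. Thus, along a subsequence,
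$$
\sigma(\phi^0+\eps\phi_n)=f_n+\eps b\,g(n\ell),\qquad f_n\to f\mbox{ in }L^2(W),\qquad f\in H^1(W).
$$
Choose a representative of $f$ that is continuous along almost every ray.

For each compact interval $R$ with distinct rational endpoints, set
$$
A_R=\big\{(x,t)\in W\ \big|\ f(x,t)+\eps b(x,t)R\subset I_0\big\}.
$$
Let $\theta_R$ be the characteristic function of $\{g\in R\}$ divided by its mean, which is positive. Then $\theta_R(n\ell)\wto1$ weakly-$*$ in $L^\infty(W)$. The countably many sets $A_R$ cover $W$, and their intersections with almost every ray are relatively open. At each point of $A_R$, the compact interval $f+\eps bR$ lies at a positive distance from $\R\setminus I_0$. Since $f_n\to f$ in measure and $\theta_R$ is bounded, it follows that
\begin{equation}\label{holes}
\theta_R(n\ell)\,\chi_{A_R\setminus E_n}\to0\quad\mbox{in }L^2(W).
\end{equation}
Taking $R$ with $|A_R|>0$, we get $\int_{A_R\cap E_n}\theta_R(n\ell)\to|A_R|>0$. This rules out $F=F_0$.

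\emph{Step 3. Passing to the limit.}
Now let $F=F_{\rho,\varphi,j}$. Choose $\zeta_n$ satisfying \eqref{witness} for $\phi^0+\eps\phi_n$, and put $D_n=\psi_{\zeta_n}$. Along a further subsequence,
$$
D_n\wto D,\qquad\big(1-\theta_R(n\ell)\big)D_n\wto D_R\quad\mbox{in }L^2(W),\quad\mbox{for every }R .
$$
Since $D_n=0$ in $E_n$, \eqref{holes} gives $D_R=D$ a.e. in $A_R$.

Let $H_R$ be a periodic primitive of $1-\theta_R$. Test the equation $\Box D_n+aD_n=0$ against $n^{-1}\tilde\varphi H_R(n\ell)$, where $\tilde\varphi\in C_c^\infty(W)$. This is justified by mollifying $H_R$ in \eqref{wkb}, and it gives
$$
\int_WD_n\big(1-\theta_R(n\ell)\big)X\tilde\varphi=O(1/n).
$$
Hence $XD_R=0$. Along almost every ray, therefore, $D/b$ is a.e. constant on each member of the open cover $\{A_R\}$. By connectedness it is a.e. constant on the ray. So $XD=0$, which contradicts $|\int_WDX\varphi|\ge1/j$. The claim is proved.

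\emph{Step 4. Conclusion.}
Cover $Q_\omega$ by countably many neighborhoods $W$ as above. For each $W$, remove from $Y^*$ the set $F_0$ and all the sets $F_{\rho,\varphi,j}$, with $\varphi$ in a countable $C^1$-dense subset of $C_c^\infty(W)$. The remaining set $\mathcal G$ is residual.

Let $\phi\in\mathcal G$, and let $D=\psi_\zeta$ vanish a.e. in $E(\phi)$. In each $W$ we have
$$
2D_t\pm\big(2\nabla\rho_i\cdot\nabla D+D\Delta\rho_i\big)=0,\qquad i=1,\dots,N .
$$
So every first derivative of $D$ equals $D$ times a smooth function. Hence $D$ is smooth in $W$. By Gronwall's inequality along paths, it vanishes in $W$ as soon as it vanishes at one point. Since $E(\phi)\cap W$ has positive measure, $D=0$ in $W$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Lemma \ref{crit} gives (1)$\Leftrightarrow$(2), and Lemma \ref{dense} gives (3)$\Rightarrow$(4).

\medskip
(1)$\Rightarrow$(3). Let $\bar u\in\Uo$, and take $u_k=u(\phi_k)\to\bar u$. The control $u_k$ satisfies \eqref{vi} with the pair $(\lambda_k,\hat\phi_k)=(1,\phi_k)/(1+|\phi_k|_{Y^*})$. Along a subsequence, $\lambda_k\to\lambda$ and $\hat\phi_k\wto\phi$, and $\bar u$ satisfies \eqref{vi} with $(\lambda,\phi)$. If this pair were zero, then $|\hat\phi_k|_{Y^*}\to1$, and \eqref{vi} would give
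$$
0\le h(\hat\phi_k)\le\langle\hat\phi_k,Lu_k\rangle+C\lambda_k\to0 .
$$
So $\{\hat\phi_k\}$ would be degenerate, contrary to Lemma \ref{crit}.

\medskip
(4)$\Rightarrow$(1). Suppose that (1) fails. Let $\{z_j\}$ be dense in $Y$. The controls satisfying the maximum principle are covered by the countably many sets
\begin{align*}
\mathcal N_k&=\big\{u(\phi)\ \big|\ |\phi|_{Y^*}\le k\big\},\\
\mathcal A_j&=\big\{\bar u\in\Uo\ \big|\ \eqref{vi}\mbox{ holds with }\lambda=0\mbox{ and some }\phi\mbox{ with }|\phi|_{Y^*}\le1,\ \langle\phi,z_j\rangle\ge1\big\}.
\end{align*}
These sets are closed in $\Uo$, since \eqref{vi} is preserved when $\bar u$ converges strongly and $\phi$ converges weakly. It suffices to show that, for every $k$, the set
$$
\mathcal D_k=\big\{u(\phi)\ \big|\ \phi\in\mathcal G,\ |\phi|_{Y^*}>k\big\}
$$
is dense in $\Uo$ and disjoint from $\mathcal N_k$ and from every $\mathcal A_j$.

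Let $\phi\in\mathcal G$, and suppose that $u(\phi)$ satisfies \eqref{vi} with a pair $(\lambda,\phi')$. The constraint is inactive in $E(\phi)$, so there
$$
\psi_{\phi'}=\lambda J'(u(\phi))=\lambda\psi_\phi .
$$
By Lemma \ref{key} and \eqref{uc}, $\phi'=\lambda\phi$. This proves disjointness.

For density, fix $\phi^0\in Y^*$. By Lemma \ref{crit} there is a degenerate sequence $\{\phi_n\}$. After multiplying it by a large positive constant, we have $|\phi^0+\phi_n|_{Y^*}>k$ for large $n$. The controls $u_n=u(\phi^0+\phi_n)$ are bounded, and $u_n/\max(1,\|u_n\|)\in\U$ because $0\in I$. By \eqref{mono},
$$
\beta_0\|u_n-u(\phi^0)\|^2\le\max(1,\|u_n\|)\,h(\phi_n)-\langle\phi_n,Lu(\phi^0)\rangle\to0 .
$$
Since $\mathcal G$ is dense and $u(\cdot)$ is continuous, $u_n\in\overline{\mathcal D_k}$ for large $n$. Hence $u(\phi^0)\in\overline{\mathcal D_k}$, and Lemma \ref{dense} completes the proof. \qed

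\section{Proofs for the examples}

By Lemma \ref{crit}, we may choose any convenient potential when deciding whether $M$ is finite codimensional. The statements about the maximum principle then follow from Theorem \ref{main}.

\subsection{Proof of Proposition \ref{bounded}}

Take $a=0$. We use two classical facts. First, almost every billiard trajectory has only finitely many reflections in $[0,T]$, all transversal (\cite[Chapter 6]{CFS}). Second, for such a trajectory, Gaussian beams provide solutions of $\Box w_n=0$ with energy one, whose energy outside any given space-time neighborhood of the trajectory tends to zero (\cite{Ra}, \cite[Chapter 2]{KKL}).

The trajectory has measure zero in $Q$, so $\partial_tw_n\to0$ in $L^1(Q)$. The final data $\phi_n$ of $\partial_tw_n$ have norms bounded above and below, and therefore $\phi_n\wto0$. Moreover $h(\phi_n)\le\max_{v\in I}|v|\cdot|\partial_tw_n|_{L^1(Q)}\to0$. So $\{\phi_n\}$ is degenerate. \qed

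\subsection{Proof of Proposition \ref{sphere}}

Put $\delta=0$ and $\iota(x)=-x$ for the sphere. Put $\delta=1$ and $\iota(x)=(-x_1,\dots,-x_N,x_{N+1})$ for the hemisphere $\{x_{N+1}>0\}$. Take
$$
a=\frac{(N-1)^2}4,\qquad\nu=\frac{N-1}2+\delta>0 .
$$
Then $T_*$ equals $\pi$ if $\nu$ is an odd integer, $\infty$ if $\nu$ is an even integer, and $2\pi$ if $\nu\in\frac12+\mathbb Z$.

The eigenvalues of $-\Delta+a$ are $(k+\nu)^2$, $k\ge0$. The corresponding eigenfunctions are the spherical harmonics $e$ of degree $k+\delta$, odd in $x_{N+1}$ if $\delta=1$. They satisfy $e\circ\iota=(-1)^ke$.

\medskip
\emph{The case $T>T_*$.} By the eigenfunction expansion, every solution of \eqref{adj} satisfies
$$
\psi(\iota(x),t+\pi)=-\psi(x,t)\quad\mbox{if $\nu$ is odd},\qquad
\psi(x,t+2\pi)=-\psi(x,t)\quad\mbox{if }\nu\in\tfrac12+\mathbb Z .
$$
Hence $|\psi_\phi|_{L^2(\omega\times(0,T-T_*))}\le2\|(\psi_\phi)_+\|$. Since $\omega=\Omega$ and all frequencies are at least $\nu$, the same expansion bounds the left side below by $c|\phi|_{Y^*}$. This gives assertion (2). On an even-dimensional sphere the first inequality holds for any $\omega$, and the observability estimate of \cite{BLR} gives the extension mentioned in Section 3.

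\medskip
\emph{The case $T\le T_*$.} Write $x_1=\cos\theta$. Let $v_k=c_k(\sin\theta)^\nu C_k^\nu(\cos\theta)$, with $c_k>0$, be the orthonormal Gegenbauer functions in $L^2(0,\pi)$. For a suitable $c>0$, the map
$$
\mathcal Tv=c\,x_{N+1}^\delta(\sin\theta)^{-\nu}v(\theta)
$$
is an isometry from $L^2(0,\pi)$ into $L^2(\Omega)$. It commutes with taking positive parts, and $\mathcal Tv_k$ is an eigenfunction for $(k+\nu)^2$. Darboux's formula (\cite[Theorem 8.21.8]{Sz}) states that, locally uniformly in $(0,\pi)$,
$$
v_k(\theta)=\sqrt{2/\pi}\,\cos\big((k+\nu)\theta-\nu\pi/2\big)+O\big(1/(k+1)\big).
$$

For $0<r<1$, let $F_r(z)=\kappa_r(1-rz)^{-1/2}=\sum_{k\ge0}d_{r,k}z^k$, where $\kappa_r>0$ is chosen so that $\sum d_{r,k}^2=1$. On the unit circle,
\begin{equation}\label{arg}
|\arg F_r|\le\pi/4 .
\end{equation}
Let $r\to1$. Since $\int_0^{2\pi}|1-e^{is}|^{-1}ds=\infty$, we have $\kappa_r\to0$. So $F_r\to0$ uniformly on the circle away from $z=1$. Also $d_{r,k}\to0$ for each $k$, and hence $\sum|d_{r,k}|/(k+1)\to0$.

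The function $\Psi_r(\theta,t)=\sum d_{r,k}e^{i(k+\nu)t}v_k(\theta)$ has norm one in $L^2(0,\pi)$ for every $t$. By Darboux's formula, locally uniformly in $\theta$,
$$
\sqrt{2\pi}\,\Psi_r=e^{i\nu(t-\theta+\pi/2)}F_r(e^{i(t-\theta)})+e^{i\nu(t+\theta-\pi/2)}F_r(e^{i(t+\theta)})+o(1).
$$
Fix $t\in(j\pi,(j+1)\pi)$. If $j$ is even, the first term concentrates at $\theta=t-j\pi$ and the second tends to zero. If $j$ is odd, the second term concentrates at $\theta=(j+1)\pi-t$ and the first tends to zero. At the point of concentration, the exponential factor equals $e^{i\nu\pi(j+1/2)}$ in both cases. The concentrating term accounts for the whole norm of $\Psi_r$ in the limit, so no mass remains near $\theta=0,\pi$. Thus
\begin{equation}\label{phase}
\sqrt{2\pi}\,\Psi_r(\cdot,t)=e^{i\nu\pi(j+1/2)}F_r\big(e^{i(t-(-1)^j\theta)}\big)+o(1)\quad\mbox{in }L^2(0,\pi).
\end{equation}

Consider the factors $e^{i\nu\pi(j+1/2)}$ that occur for $0<t<T\le T_*$. If $\nu$ is even, they all coincide. If $\nu$ is odd, only $j=0$ occurs. If $\nu\in\frac12+\mathbb Z$, at most $j=0,1$ occur, and the two factors differ by a right angle. In every case they lie in a closed arc of length $\pi/2$. Let $e^{i\mu}$ be its midpoint, and put
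$$
\psi_r=-\mathcal T\re\big(e^{-i\mu}\Psi_r\big).
$$
By \eqref{arg}, \eqref{phase} and dominated convergence in $t$, we have $\|(\psi_r)_+\|\to0$. The functions $\psi_r$ solve the equation in \eqref{adj}. Their final data have norms comparable to $(\sum d_{r,k}^2)^{1/2}=1$ and tend weakly to zero. They give a degenerate sequence. \qed

\subsection{Proof of Proposition \ref{stadium}}

A wave bouncing between the two ends of $Z$ changes sign at each reflection. We compensate for this by giving a longitudinal frequency $\xi$ a transversal frequency close to $\sqrt{2m\xi}$, which rotates its phase at the rate $m$. What is needed is a large function with such frequencies whose values stay near a quadrant. We obtain it from an analytic martingale (\cite{Ed}) by a lacunary substitution, as in \cite{Bo}. That the right angle is critical for $L^2$ is familiar from Burkholder's work on Brownian exit times \cite{Bu}.

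\medskip
\emph{Step 1. Polynomials with values near a quadrant.}
Let $\mathcal C=\{z\in\mathbb C\mid\re z\ge|{\rm Im}\,z|\}$ and $d(z)=\dist(z,\partial\mathcal C)$. Define continuous functions of the angles $\vartheta_1,\vartheta_2,\dots$ by
$$
S_0=1,\qquad S_k=S_{k-1}+d(S_{k-1})e^{i\vartheta_k}.
$$
They take values in $\mathcal C$. Denote by $\mathbb E$ the mean over the angles, and by $|\cdot|_2$ the corresponding $L^2$ norm. Then $\mathbb ES_k^2=1$ and $|S_{k+1}|_2^2=|S_k|_2^2+|d(S_k)|_2^2$. Since $\re z^2\le2|z|d(z)$ in $\mathcal C$, we have $1\le2|S_k|_2|d(S_k)|_2$. Hence
$$
|S_{k+1}|_2^2\ge|S_k|_2^2+\frac1{4|S_k|_2^2},
$$
and $|S_k|_2\to\infty$.

Approximating each $d(S_{k-1})$ uniformly by a trigonometric polynomial $q_k$, we obtain
$$
P=\sum_{k=1}^nq_k(\vartheta_1,\dots,\vartheta_{k-1})e^{i\vartheta_k},\qquad|P-(S_n-1)|\le1 .
$$
So $|P|_2$ can be made arbitrarily large, while
\begin{equation}\label{quadrant}
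\re\big(e^{\pm i\theta}P\big)\ge-2\qquad\mbox{whenever }\cos\theta\ge1/\sqrt2 .
\end{equation}

\emph{Step 2. The waves.}
Take $a=0$ and fix $P$. For a large integer $\Lambda$, substitute $\vartheta_k=\Lambda^{2k}s+\sqrt{2m}\,\Lambda^kx_2$. This gives a finite sum
$$
P_\Lambda(s,x_2)=\sum_jc_je^{i(\xi_js+\eta_jx_2)},\qquad\sum_j|c_j|^2=|P|_2^2,
$$
where the $c_j$ are the Fourier coefficients of $P$. In each monomial of $P$, the last angle that occurs has exponent one. Therefore the $\xi_j$ are distinct positive integers for large $\Lambda$, and as $\Lambda\to\infty$,
\begin{equation}\label{freq}
\xi_j\to\infty,\qquad\eta_j^2/\xi_j\to2m .
\end{equation}

Fix a nonzero $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$. Define
$$
\tilde w=2\chi(x')\re\sum_j\frac{c_j}{i\xi_j}\sin\big((\xi_j-m)x_1\big)e^{i(\xi_jt+\eta_jx_2)}\quad\mbox{in }Z,
$$
and $\tilde w=0$ in $\Omega\setminus Z$. This function is smooth and vanishes on $\Gamma$. Applying $\Box$ to the $j$th term replaces $\chi/\xi_j$ by
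$$
\xi_j^{-1}\big[(\eta_j^2-2m\xi_j+m^2)\chi-2i\eta_j\partial_{x_2}\chi-\Delta\chi\big],
$$
which tends to zero uniformly by \eqref{freq}. Let $w$ solve $\Box w=0$ with the same final data as $\tilde w$, and let $\phi_\Lambda$ be the final data of $w_t$. The energy estimate gives $\psi_{\phi_\Lambda}=\tilde w_t+o(1)$ in $L^2(Q)$. The final data of $\tilde w$ tend weakly to zero in $Y$, so $\phi_\Lambda\wto0$. By orthogonality of the sines, and since $|\eta_j|\to\infty$,
$$
|\tilde w_t(T)|^2_{L^2(\Omega)}\to\pi|\chi|_{L^2(B)}^2|P|_2^2 .
$$

On the other hand, with $\theta=mx_1-\pi/2$, we have in $Z$
$$
\tilde w_t=-\chi(x')\re\big[e^{i\theta}P_\Lambda(t-x_1,x_2)+e^{-i\theta}P_\Lambda(t+x_1,x_2)\big].
$$
Since $\cos\theta=\sin(mx_1)$, \eqref{gap} and \eqref{quadrant} give $\tilde w_t\le4$ in $Q_\omega$. Thus $\limsup h(\phi_\Lambda)\le4|Q|^{1/2}$. If assertion (2) of Theorem \ref{main} held, letting $\Lambda\to\infty$ would bound $|P|_2$ by a constant independent of $P$. This contradicts Step 1 and proves the first statement.

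\medskip
\emph{Step 3. The control region.}
Let $B'\Subset B$ be a ball of radius $r$, and put
$$
K=\big\{x\in[0,\pi]\times\overline{B'}\ \big|\ \sin(mx_1)\le1/\sqrt2\big\},\qquad\omega=\Omega\setminus K .
$$
Then \eqref{gap} holds for the cylinder $(0,\pi)\times B'$. The set $K$ is a finite union of disjoint compact cylinders of diameter at most $2\pi/m+2r$. For small $r$ and large $m$, a generalized ray inside one of them is straight, except for at most one reflection on a flat end. It therefore enters the relatively open set $\overline\Omega\setminus K$ in time less than $\tau$. This is the geometric optics condition.

Every point of $\Omega$ is within distance $r$ of $\omega$. If also $2r<\tau$, Holmgren's theorem gives \eqref{uc} for $a=0$ and $T\ge\tau$. Theorem \ref{main} now yields the second statement. \qed

\end{document}
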